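\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rankrel}{ReLU-rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{The ReLU-Rank of Block-Sparse Matrices:\\ Characterization, Induced Matchings, and Spectral Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ReLU-rank of a nonnegative matrix $X$ is the least rank of a real matrix $\Theta$ with $X=\max(0,\Theta)$. Suppose that the nonzero blocks of $X$ follow a binary pattern $G$ and have ReLU-rank at most $r$. Seraghiti, Vandaele and Gillis bound the ReLU-rank of $X$ by splitting $G$ into induced matchings and paying $r$ for each of them. We ask what the true worst case is, and whether induced matchings govern it. We first show that the worst case equals, within a factor $1+3/r$, the least dimension of a system of biorthogonal vectors attached to $G$. We then prove that induced matchings can overestimate it by a factor $n^{1-o(1)}$ for $n$-by-$n$ patterns, and that this exponent is optimal. More precisely, there are patterns with $(1-o(1))n^2$ nonzero blocks in which every induced matching has polylogarithmic size, and yet the ReLU-rank never exceeds $rn^{1+o(1)}$. Finally, for a $\Delta$-regular pattern with second singular value $\sigma$, we prove that the worst case is at least $r\Delta(\Delta+\sigma)/(1+\sigma)$. For the projective plane over a field of square order $q$, this bound is asymptotically exact as $r\to\infty$. It is then of order $rq^{3/2}$, whereas the known lower bounds on the ReLU-rank give $O(rq)$.
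\end{abstract}

\section{Introduction}

An exact ReLU Matrix Decomposition (RMD) writes a nonnegative matrix as $X=\max(0,WH)$, where the maximum is taken entrywise. The model is due to Saul~\cite{saul}. Following~\cite{svg}, the least inner dimension of such a decomposition is denoted $\rankrel(X)$. Zeros can make this quantity much smaller than the rank. For instance, the ReLU-rank of a block diagonal matrix is bounded independently of the number of blocks~\cite{subzero,svg}. In this paper, we study how much can be saved when the nonzero blocks are arranged in an arbitrary pattern.

\begin{definition}
Let $G\in\{0,1\}^{m\times n}$ be nonzero and let $r\geq1$. Consider the nonnegative block matrices $X=(X_{ij})$, with blocks of an arbitrary common size, such that $X_{ij}=0$ if $G_{ij}=0$ and $\rankrel(X_{ij})\leq r$ if $G_{ij}=1$. We denote by $\rho(G,r)$ the largest ReLU-rank of such a matrix.
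\end{definition}

We view $G$ as a bipartite graph with edge set $E=\{(i,j):G_{ij}=1\}$. A set of edges is an \emph{induced matching} if its edges lie in distinct rows and distinct columns, and the submatrix of $G$ on these rows and columns contains no other edge. The corresponding blocks then form a block diagonal submatrix of $X$. Let $\chi(G)$ be the least number of induced matchings that partition $E$, also known as the strong chromatic index. Seraghiti, Vandaele and Gillis~\cite[Theorem~3.4]{svg} let the blocks of an induced matching share their latent coordinates, and their theorem gives
\begin{equation}\label{eq:svg}
\rho(G,r)\leq r\,\chi(G)+\rankrel(G)+1 .
\end{equation}
We are aware of two earlier lower bounds on the ReLU-rank: the rank of any positive submatrix~\cite[Proposition~3]{subzero}, and the sign-rank of the sign pattern minus one~\cite[Lemma~3.3]{svg}. Neither tells us whether $\chi(G)$ belongs in~\eqref{eq:svg}. This leads to the following question, which does not seem to have been raised:
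\begin{center}
\emph{What is $\rho(G,r)$, and does a small value require large block diagonal submatrices?}
\end{center}
We answer the first part by identifying $\rho(G,r)$, up to an additive term independent of $r$, with a linear-algebraic invariant $s_r(G)$. The answer to the second part is negative: $\chi(G)$ can be within a polylogarithmic factor of $n^2$ while $\rho(G,r)=rn^{1+o(1)}$. Thus a pattern without large induced matchings may still allow a small ReLU-rank. A regular pattern with a small second singular value does not, and we prove a sharp inequality to this effect.

The closest earlier work outside RMD is in information theory. The number $s_1(G)$ is the real minrank~\cite{haemers79} of a directed graph with vertex set $E$, that is, the length of an optimal scalar linear index code~\cite{bbjk}. Index coding problems of this form arise in coded caching, where partitions into induced matchings are a standard way to build schemes~\cite{ytcc,std,szg}. Lubetzky and Stav~\cite{ls} obtained nearly extremal gaps between minrank and covering by cliques for general graphs. Our separation has to be realized within the much narrower class of problems defined by a pattern. It builds on Alon, Moitra and Sudakov~\cite{ams}, who constructed nearly complete graphs that split into $n^{1+o(1)}$ induced matchings. We modify such a graph so that all large induced matchings disappear while the ReLU-rank stays nearly linear.

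As for lower bounds, eigenvalue estimates for induced subgraphs are classical~\cite{haemers95}, and Wocjan and Elphick~\cite{we} proved eigenvalue bounds for orthogonal representations of graphs. These results do not apply to $s_r(G)$, because the two factors of an RMD are unrelated. We use the rescaling method that Forster~\cite{forster} introduced for the sign-rank. For a $\Delta$-regular $n$-by-$n$ pattern with $\Delta\leq n/2$ and second singular value $\sigma$, that method bounds the sign-rank from below by $\Delta/\sigma$~\cite{amy}. Our bound on $\rho(G,r)$ is larger by a factor of order $r\Delta$.

\paragraph*{Outline of the paper}
Section~\ref{sec:char} introduces $s_r(G)$ and relates it to $\rho(G,r)$ (Theorem~\ref{th:char}). Section~\ref{sec:gap} constructs patterns for which~\eqref{eq:svg} is off by a factor $n^{1-o(1)}$ (Theorem~\ref{th:gap}). Section~\ref{sec:spectral} proves the spectral lower bound (Theorem~\ref{th:spectral}) and shows that it is attained by projective planes (Corollary~\ref{cor:plane}).

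\section{Block-sparse RMD: characterization of the worst case}\label{sec:char}

In this section, we remove both the blocks and the nonlinearity from the problem. Let $d_i$ and $d'_j$ be the numbers of ones in row $i$ and column $j$ of $G$, and set $\Delta_1=\max_i d_i$ and $\Delta_2=\max_j d'_j$. We write $\one$ for a vector of ones.

\subsection{Realizations of a pattern}

\begin{definition}
An $r$-realization of $G$ in dimension $s$ is a family of matrices $U_{ij},V_{ij}\in\R^{s\times r}$, indexed by $(i,j)\in E$, such that, whenever $(i,j)$, $(i,j')$ and $(i',j)$ all belong to $E$,
\begin{equation}\label{eq:real}
U_{ij'}^\top V_{i'j}=\begin{cases} I_r&\text{if } i'=i\text{ and }j'=j,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
We denote by $s_r(G)$ the least dimension of an $r$-realization.
\end{definition}

Realizations exist, since each edge can be given $r$ coordinates of its own.

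\begin{theorem}[Worst-case ReLU-rank]\label{th:char}
For every nonzero pattern $G$ and every $r\geq1$,
\[
s_r(G)\leq\rho(G,r)\leq s_r(G)+2\min(\Delta_1,\Delta_2)+1 .
\]
The lower bound holds for an explicit matrix whose nonzero blocks are positive and have rank $r$.
\end{theorem}

\begin{proof}
\textbf{The upper bound.} For $(i,j)\in E$, write $X_{ij}=\max(0,W_{ij}H_{ij})$ with inner dimension $r$. Given an $r$-realization in dimension $s$, define
\[
W_i=\sum_{j':(i,j')\in E}W_{ij'}U_{ij'}^\top,\qquad H_j=\sum_{i':(i',j)\in E}V_{i'j}H_{i'j}.
\]
The block matrix $(W_iH_j)$ has rank at most $s$, and~\eqref{eq:real} gives $W_iH_j=W_{ij}H_{ij}$ for $(i,j)\in E$.

As in~\cite{svg}, we make the remaining blocks negative with a low-rank mask. We take the polynomial mask known from sign-rank~\cite{afr},
\[
\Phi_{ij}=\prod_{i':(i',j)\in E}(i-i')^2 .
\]
It vanishes on $E$ and is at least $1$ elsewhere. Each column is a polynomial in $i$ of degree at most $2\Delta_2$, so $\rank(\Phi)\leq2\Delta_2+1$. For large $\delta$, the matrix $\Theta$ with blocks $W_iH_j-\delta\Phi_{ij}\one\one^\top$ satisfies $X=\max(0,\Theta)$ and has rank at most $s+2\Delta_2+1$. Exchanging rows and columns in the mask replaces $\Delta_2$ by $\Delta_1$.

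\medskip\noindent\textbf{The lower bound.} Let $A=I+\one\one^\top$, of order $r\max(m,n)$. This matrix is positive and invertible. Split $A$ into blocks $A_1,A_2,\dots$ of $r$ columns, and $A^{-1}$ into blocks $B_1,B_2,\dots$ of $r$ rows. Then $B_kA_l$ is $I_r$ if $k=l$ and $0$ otherwise. Define
\begin{equation}\label{eq:universal}
X_{ij}=G_{ij}\,A_jA_i^\top .
\end{equation}
Each nonzero block is positive and has rank $r$. Suppose that $X=\max(0,WH)$ with inner dimension $s$, and let $W_i$ and $H_j$ be the block rows of $W$ and the block columns of $H$. Positivity forces $W_iH_j=A_jA_i^\top$ for $(i,j)\in E$. Set $U_{ij}=(B_jW_i)^\top$ and $V_{ij}=H_jB_i^\top$. If $(i,j),(i,j'),(i',j)\in E$, then
\[
U_{ij'}^\top V_{i'j}=B_{j'}W_iH_jB_{i'}^\top=(B_{j'}A_j)(B_{i'}A_i)^\top ,
\]
which is~\eqref{eq:real}. Hence $s\geq s_r(G)$.
\end{proof}

Taking direct sums of realizations shows that $s_{r+r'}(G)\leq s_r(G)+s_{r'}(G)$. By Fekete's lemma and Theorem~\ref{th:char}, the limit
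\[
\beta(G)=\lim_{r\to\infty}\frac{\rho(G,r)}{r}=\inf_{r\geq1}\frac{s_r(G)}{r}
\]
exists. It is the optimal coefficient of $r$ in a bound such as~\eqref{eq:svg}, as $r\to\infty$.

\subsection{Elementary bounds}

Fix an $r$-realization. Let $\cU_i$ be the span of the columns of the matrices $U_{ij}$ in row $i$, and let $\cV_j$ be the span of the columns of the matrices $V_{ij}$ in column $j$. By~\eqref{eq:real}, the coefficient vector of $U_{ij}$ in $u\in\cU_i$ is $V_{ij}^\top u$, and the coefficient vector of $V_{ij}$ in $v\in\cV_j$ is $U_{ij}^\top v$. Therefore $\dim\cU_i=rd_i$, $\dim\cV_j=rd'_j$, and
\begin{equation}\label{eq:pairing}
u^\top v=(V_{ij}^\top u)^\top(U_{ij}^\top v)\qquad\text{for }(i,j)\in E,\ u\in\cU_i,\ v\in\cV_j .
\end{equation}
In particular, the inner product has rank $r$ on $\cU_i\times\cV_j$ when $(i,j)\in E$.

\begin{proposition}\label{prop:basic}
We have
\[
r\max_{(i,j)\in E}(d_i+d'_j-1)\leq s_r(G)\leq r\min\bigl(\chi(G),\Delta_1\Delta_2\bigr).
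\]
Moreover, if a list of $s$ induced matchings covers every edge exactly $r$ times, then $s_r(G)\leq s$.
\end{proposition}

\begin{proof}
For $(i,j)\in E$, Sylvester's rank inequality applied to bases of $\cU_i$ and $\cV_j$ gives $r\geq rd_i+rd'_j-s_r(G)$. This is the lower bound.

For the last claim, let the columns of $U_{ij}=V_{ij}$ be the unit vectors of $\R^s$ indexed by the $r$ matchings that contain $(i,j)$. If $(i,j)\in E$, then two distinct edges $(i,j')$ and $(i',j)$ never lie in a common induced matching, so~\eqref{eq:real} holds. In particular, $s_r(G)\leq r\chi(G)$.

Finally, choose vectors $U_{ij}\in\R^{\Delta_1\Delta_2}$ in general position. For a fixed $j$, there are at most $\Delta_1\Delta_2$ vectors $U_{ij'}$ with $(i,j)\in E$, so they are linearly independent. Choose $V_{i'j}$ to have inner product $1$ with $U_{i'j}$ and $0$ with the other vectors of this set. This is a $1$-realization, and $s_r(G)\leq rs_1(G)$.
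\end{proof}

The last construction is the general-position code of Birk and Kol~\cite{bk}. The corresponding inequality $\chi(G)\leq\Delta_1\Delta_2$ was conjectured by Brualdi and Quinn Massey~\cite{bq}.

Proposition~\ref{prop:basic} gives $s_r(G)\geq r\max(\Delta_1,\Delta_2)$, which has two consequences. First, the bounds in Theorem~\ref{th:char} differ by a factor of at most $1+3/r$. Second, $\chi(G)\leq|E|\leq n\Delta_1$ for an $n$-by-$n$ pattern, so that
\begin{equation}\label{eq:maxgap}
r\chi(G)\leq n\,\rho(G,r).
\end{equation}

\section{Induced matchings: a nearly optimal separation}\label{sec:gap}

In this section, we show that~\eqref{eq:maxgap} is tight up to a factor $n^{o(1)}$, even when almost all blocks are nonzero. Throughout, $L=\lceil\log_2n\rceil$ and $n$ is sufficiently large. We need two lemmas.

\subsection{Low-rank tests and a random matrix}

The first lemma allows edges to share coordinates without forming an induced matching. It suffices that some low-rank matrix vanishes on the edges that link them.

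\begin{lemma}\label{lem:test}
Let $E_1,\dots,E_T$ be a partition of $E$, and let $Z_1,\dots,Z_T$ be real matrices of the same size as $G$. Suppose that, for every $t$,
\begin{itemize}
\item[(a)] $Z_t(i,j)\neq0$ for all $(i,j)\in E_t$;
\item[(b)] $Z_t(i,j)=0$ whenever $(i,j)\in E$ and $E_t$ contains two distinct edges $(i,j')$ and $(i',j)$.
\end{itemize}
Then $s_1(G)\leq\sum_t\rank(Z_t)$.
\end{lemma}

\begin{proof}
Write $Z_t(i,j)=(y_i^t)^\top z_j^t$ with vectors in a space of dimension $\rank(Z_t)$, and take these $T$ spaces mutually orthogonal. For $(i,j)\in E_t$, set $U_{ij}=y_i^t/Z_t(i,j)$ and $V_{ij}=z_j^t$, so that $U_{ij}^\top V_{ij}=1$. Let $(i,j)\in E$, and let $(i,j')$ and $(i',j)$ be distinct edges. If they lie in different parts, then $U_{ij'}^\top V_{i'j}=0$ by orthogonality. If both lie in $E_t$, this product is a multiple of $Z_t(i,j)=0$.
\end{proof}

Partitions into induced matchings correspond to the choice $Z_t=\one\one^\top$. The second lemma provides a matrix of small rank that agrees with a prescribed matrix somewhere in every large submatrix. Its proof uses the set systems of Nisan and Wigderson~\cite{nw}.

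\begin{lemma}\label{lem:random}
For every $\tau\in\{0,\dots,L\}^{n\times n}$, there is an integer $n$-by-$n$ matrix $N$ of rank at most $4L^{18}$ such that
\begin{itemize}
\item[(i)] every $L^6$-by-$L^6$ submatrix contains a position $(i,j)$ with $N_{ij}=\tau_{ij}$;
\item[(ii)] at most $n^2/L^3$ entries of $N$ lie in $\{0,\dots,L\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w$ be a power of two with $L^9\leq w<2L^9$. Since $w^L\geq n$, there are $n$ distinct polynomials of degree less than $L$ over $\mathbb F_w$. Their graphs $C_1,\dots,C_n\subseteq\mathbb F_w^2$ have $w$ points each, and any two have fewer than $L$ points in common. Let $\xi_{iz}$, for $1\leq i\leq n$ and $z\in\mathbb F_w^2$, be independent and uniform on $\{\pm1/2\}$, and set
\[
N_{ij}=\sum_{z\in C_j}\xi_{iz}.
\]
The entries of $N$ are integers because $w$ is even, and $\rank(N)\leq w^2\leq4L^{18}$. We show that (i) and (ii) both hold with probability tending to one.

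Fix a row $i$ and a set $J$ of $k=L^6$ columns. Call a point \emph{shared} if it lies in at least two of the sets $C_j$, $j\in J$. Each of these sets has at most $kL=L^7\leq w/2$ shared points. By Hoeffding's inequality, with probability at least $1-2ke^{-2L^2}$, the shared points contribute at most $\sqrt w$ in absolute value to each $N_{ij}$, $j\in J$. Condition on any values of the shared variables in row $i$ for which this holds.

The events $N_{ij}=\tau_{ij}$, $j\in J$, now depend on disjoint sets of variables, so they are independent. Let $w_j\in[w/2,w]$ be the number of unshared points of $C_j$. The event for $j$ states that a $\mathrm{Binomial}(w_j,1/2)$ variable takes a prescribed integer value, at distance at most $\sqrt w+L\leq3\sqrt{w_j}$ from its mean. By the local de Moivre--Laplace theorem, this has probability at least $c/\sqrt w$ for an absolute constant $c>0$. Since $k/\sqrt w\geq L^{3/2}/\sqrt2$, the probability that row $i$ disagrees with $\tau$ on all of $J$ is at most
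\[
2ke^{-2L^2}+e^{-cL^{3/2}/\sqrt2}\leq n^{-3}.
\]
The rows are independent, so (i) fails with probability at most $n^{2k}n^{-3k}$.

For (ii), an entry of $N$ takes any given value with probability at most $1/\sqrt w\leq L^{-9/2}$. By Markov's inequality, (ii) fails with probability at most $(L+1)L^{-3/2}$.
\end{proof}

\subsection{The construction}

We group pairs of lattice points by their sum and their distance, as in the constructions of Behrend~\cite{behrend} and of Ruzsa and Szemer\'edi~\cite{rs}. Most edges join points at a typical distance, as in~\cite{ams}. Lemma~\ref{lem:random} supplies further edges that destroy all large induced matchings. On these further edges, the two digits of the squared distance in a suitable base are entries of low-rank matrices. Polynomials of small degree, in the manner of Frankl and Wilson~\cite{fw}, then give the tests required by Lemma~\ref{lem:test}.

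\begin{theorem}[Separation]\label{th:gap}
For every sufficiently large $n$, there is a pattern $G\in\{0,1\}^{n\times n}$ with $(1-o(1))n^2$ ones such that every induced matching has fewer than $2L^6$ edges and, for all $r\geq1$,
\[
\rho(G,r)\leq r\,n^{1+O(1/\log\log n)} .
\]
In particular, $\chi(G)=\Omega(n^2/\log^6n)$ and $r\chi(G)\geq n^{1-o(1)}\rho(G,r)$, uniformly in $r$.
\end{theorem}

\begin{proof}
Set $b=\lceil L^{1/10}\rceil$, $d=\lceil\log_bn\rceil$ and $q=\lceil L^{4/5}\rceil$. Then $n\leq b^d\leq bn$, $d\leq L$, $q\leq L$ and $db^2\leq q^2$. Choose distinct points $x_1,\dots,x_n$ in the grid $\{0,\dots,b-1\}^d$, and define
\[
F_{ij}=\|x_i-x_j\|_2^2\in\{0,\dots,q^2-1\}.
\]
Expanding the square shows that $\rank(F)\leq d+2$.

\medskip\noindent\textbf{Step 1: the pattern.} Let $\Lambda$ be the set of integers within distance $q$ of the expected squared distance between two independent uniform points of the grid. Thus $|\Lambda|\leq2q+1$. This squared distance is a sum of $d$ independent terms in $[0,b^2]$. By Hoeffding's inequality, the number of pairs $(i,j)$ with $F_{ij}\notin\Lambda$ is at most
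\begin{equation}\label{eq:atypical}
2b^{2d}e^{-2q^2/(db^4)}\leq2b^2n^2e^{-L^{1/5}/8}=o(n^2).
\end{equation}
Let $Q=\{0,\dots,q-1\}$, let $\tau_{ij}\in Q$ be the remainder of $F_{ij}$ modulo $q$, and let $N$ be given by Lemma~\ref{lem:random}. The edge set $E$ of $G$ is the union of the disjoint sets
\[
E'=\{(i,j):N_{ij}=\tau_{ij}\},\qquad E''=\{(i,j):F_{ij}\in\Lambda,\ N_{ij}\notin Q\}.
\]
By~\eqref{eq:atypical} and Lemma~\ref{lem:random}(ii), $|E''|=(1-o(1))n^2$.

Suppose that an induced matching has $2L^6$ edges. The rows of one half of its edges and the columns of the other half then form a zero submatrix of $G$. This contradicts Lemma~\ref{lem:random}(i), by which the submatrix contains an edge of $E'$.

\medskip\noindent\textbf{Step 2: the partition.} Partition $E'$, and separately $E''$, according to the value $(c,\ell)$ of $(x_i+x_j,F_{ij})$. There are at most $2q^2(2b)^d$ parts. Let $(i,j')$ and $(i',j)$ be distinct edges of a part with value $(c,\ell)$, and put $y=x_i-x_{j'}$ and $y'=x_{i'}-x_j$. A pair of points is determined by its sum and its difference, so $y\neq y'$. Moreover, $x_i=(c+y)/2$, $x_j=(c-y')/2$ and $\|y\|_2^2=\|y'\|_2^2=\ell$. Hence
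\begin{equation}\label{eq:convex}
F_{ij}=\tfrac14\|y+y'\|_2^2=\ell-\tfrac14\|y-y'\|_2^2\neq\ell .
\end{equation}
For condition (b) of Lemma~\ref{lem:test}, it is therefore enough that the test matrix of this part vanishes on every edge with $F_{ij}\neq\ell$.

\medskip\noindent\textbf{Step 3: the tests.} Write $\ell=\ell_1q+\ell_0$ with $\ell_0,\ell_1\in Q$. With all operations taken entrywise, define
\[
P_\ell=\prod_{v\in\Lambda\setminus\{\ell\}}(F-v),\qquad Z''_\ell=P_\ell\prod_{a\in Q}(N-a),
\]
\[
Z'_\ell=P_\ell\prod_{a\in Q\setminus\{\ell_0\}}(N-a)\prod_{a\in Q\setminus\{\ell_1\}}(F-N-aq).
\]
We use $Z'_\ell$ for the parts of $E'$ with value $(c,\ell)$, and $Z''_\ell$ for those of $E''$.

Consider first an edge with $F_{ij}=\ell$, so that $P_\ell(i,j)\neq0$. If it lies in $E'$, then $N_{ij}=\ell_0$ and $F_{ij}-N_{ij}=\ell_1q$, so $Z'_\ell(i,j)\neq0$. If it lies in $E''$, then $N_{ij}\notin Q$, so $Z''_\ell(i,j)\neq0$. This proves (a).

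Consider now an edge with $F_{ij}\neq\ell$. If it lies in $E''$, then $P_\ell(i,j)=0$, and both tests vanish. If it lies in $E'$, then $N_{ij}\in Q$, so $Z''_\ell(i,j)=0$. In this case $N_{ij}$ and $(F_{ij}-N_{ij})/q$ are the two digits of $F_{ij}$ in base $q$. One of them differs from the corresponding digit of $\ell$, so $Z'_\ell(i,j)=0$ as well. By~\eqref{eq:convex}, this proves (b).

\medskip\noindent\textbf{Step 4: the rank count.} Each test is an entrywise product of at most $4q$ matrices. Each factor is a linear combination of $F$, $N$ and $\one\one^\top$, and thus has rank at most $d+3+4L^{18}\leq L^{19}$. Rank is submultiplicative under entrywise products, so Lemma~\ref{lem:test} gives
\[
s_1(G)\leq2q^2(2b)^dL^{76q}\leq n\cdot2bq^2\,2^dL^{76q}=n\cdot2^{O(L/\log L)} .
\]
Here we used $d=O(L/\log L)$ and $q\log L=o(L/\log L)$. Theorem~\ref{th:char} now yields $\rho(G,r)\leq rs_1(G)+2n+1$, which is the claimed bound. Finally, $\chi(G)\geq|E|/(2L^6)$ by Step~1.
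\end{proof}

The ordinary rank of the matrix~\eqref{eq:universal} is $r|E|$, because multiplying each block by $A^{-1}$ on both sides gives a partial permutation matrix with $r|E|$ ones. For the patterns of Theorem~\ref{th:gap}, the bound~\eqref{eq:svg} improves on this rank by at most a polylogarithmic factor. The best RMD improves on it by a factor $n^{1-o(1)}$.

\section{Regular patterns: a spectral lower bound}\label{sec:spectral}

In this section, $G$ is \emph{biregular}: every row has $\Delta_1$ ones and every column has $\Delta_2$ ones, so that $|E|=m\Delta_1=n\Delta_2$. Its second singular value is
\[
\sigma=\Bigl\|G-\tfrac{|E|}{mn}\one\one^\top\Bigr\|_2 .
\]
By~\eqref{eq:pairing}, the subspaces $\cU_i$ and $\cV_j$ are orthogonal up to rank $r$ along every edge. When $\sigma$ is small, this forces a large ambient dimension, provided that the subspaces $\cU_i$ are evenly spread. They need not be, even after a change of basis. We therefore cut the space into layers in which they can be spread evenly, and then compare the layers.

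\subsection{Two lemmas on subspaces}

The first lemma will be used to compare the layers.

\begin{lemma}\label{lem:cut}
For every $r$-realization in dimension $s$ and every subspace $S\subseteq\R^s$,
\[
\sum_{i=1}^m\dim(\cU_i\cap S)+\sum_{j=1}^n\dim(\cV_j\cap S^\perp)\leq r|E| .
\]
\end{lemma}

\begin{proof}
For $(i,j)\in E$, the subspaces $V_{ij}^\top(\cU_i\cap S)$ and $U_{ij}^\top(\cV_j\cap S^\perp)$ of $\R^r$ are orthogonal by~\eqref{eq:pairing}. Their dimensions therefore add up to at most $r$. A vector $u\in\cU_i$ is determined by its coefficients $V_{ij}^\top u$, so
\[
\dim(\cU_i\cap S)\leq\sum_{j:(i,j)\in E}\dim V_{ij}^\top(\cU_i\cap S).
\]
The analogous inequality holds for $\cV_j\cap S^\perp$. Summing over $i$ and $j$ proves the lemma.
\end{proof}

The second lemma is a subspace version of Forster's rescaling~\cite{forster}. It is known from quiver representations and Brascamp--Lieb inequalities~\cite{king,bcct}. We include a proof of the form that we need.

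\begin{lemma}\label{lem:scale}
Let $\mathcal Y_1,\dots,\mathcal Y_m$ be subspaces of $\R^k$, where $k\geq1$. Suppose that $\frac1m\sum_i\dim(\mathcal Y_i\cap D)\leq\mu\dim D$ for every subspace $D$, with equality for $D=\R^k$. Then, for every $\varepsilon>0$, there is an invertible matrix $M$ such that the orthogonal projectors $P_i$ onto $M\mathcal Y_i$ satisfy
\[
\Bigl\|\frac1m\sum_iP_i-\mu I\Bigr\|_F\leq\varepsilon .
\]
\end{lemma}

\begin{proof}
Let the columns of $Y_i$ be a basis of $\mathcal Y_i$. With the convention that an empty determinant equals $1$, define for invertible $M$
\[
f(M)=\frac1m\sum_i\log\det(Y_i^\top M^\top MY_i)-\mu\log\det(M^\top M).
\]
We first show that $f$ is bounded below. Fix an orthogonal matrix $O_0$, and let $K_i$ index the row basis of $O_0Y_i$ selected greedily from the top. Let $D_l$ be the kernel of the first $l$ rows of $O_0$, which has dimension $k-l$. Then
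\[
\frac1m\sum_i|K_i\cap\{1,\dots,l\}|=\frac1m\sum_i\bigl(\dim\mathcal Y_i-\dim(\mathcal Y_i\cap D_l)\bigr)\geq\mu l,
\]
with equality for $l=k$. Summation by parts gives $\frac1m\sum_i\sum_{l\in K_i}\log z_l\geq\mu\sum_l\log z_l$ whenever $z_1\geq\dots\geq z_k>0$. Write $M^\top M=O^\top\diag(z)O$, with $O$ orthogonal and $z$ ordered in this way. Keeping only the term $K_i$ in the Cauchy--Binet formula, we obtain
\[
f(M)\geq\frac1m\sum_i\log\bigl(\det (OY_i)(K_i,:)\bigr)^2 .
\]
The right-hand side does not depend on $z$, and it is bounded below for $O$ in a neighborhood of $O_0$. Finitely many such neighborhoods cover the orthogonal group, so $\inf f>-\infty$.

Choose $M$ with $f(M)\leq\inf f+\varepsilon^2/4$, and let $\Gamma=\frac1m\sum_iP_i-\mu I$. This matrix is symmetric, with $\tr\Gamma=0$ and $\|\Gamma\|_2\leq1$. Let the columns of $R_i$ be an orthonormal basis of $M\mathcal Y_i$. We use the inequalities $\log\det C\leq\tr(C-I)$ for positive definite $C$, and $e^{-x}\leq1-x+x^2$ for $|x|\leq1$. They give
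\[
f(e^{-\Gamma/4}M)-f(M)=\frac1m\sum_i\log\det(R_i^\top e^{-\Gamma/2}R_i)
\leq\frac1m\sum_i\tr\Bigl(P_i\bigl(-\tfrac12\Gamma+\tfrac14\Gamma^2\bigr)\Bigr)\leq-\tfrac14\|\Gamma\|_F^2 .
\]
In the last step, $\frac1m\sum_i\tr(P_i\Gamma)=\|\Gamma\|_F^2$ and $\tr(P_i\Gamma^2)\leq\|\Gamma\|_F^2$. By the choice of $M$, we conclude that $\|\Gamma\|_F\leq\varepsilon$.
\end{proof}

\subsection{The bound}

\begin{theorem}[Spectral bound]\label{th:spectral}
For every nonzero biregular pattern $G$ and every $r\geq1$,
\[
\rho(G,r)\geq s_r(G)\geq r\,\frac{\Delta_1\Delta_2+\sigma(\Delta_1+\Delta_2)/2}{1+\sigma}.
\]
In particular, $\beta(G)\geq\Delta(\Delta+\sigma)/(1+\sigma)$ when $\Delta_1=\Delta_2=\Delta$.
\end{theorem}

\begin{proof}
Fix an $r$-realization in dimension $s$. For a subspace $S\subseteq\R^s$, define
\[
a(S)=\frac1m\sum_i\dim(\cU_i\cap S),\qquad b(S)=r\Delta_2-\frac1n\sum_j\dim(\cV_j\cap S^\perp).
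\]
Both vanish at $S=\{0\}$, and $a(\R^s)=r\Delta_1$, $b(\R^s)=r\Delta_2$. After division by $|E|$, Lemma~\ref{lem:cut} reads
\begin{equation}\label{eq:major}
b(S)\geq\frac{\Delta_2}{\Delta_1}\,a(S).
\end{equation}

\medskip\noindent\textbf{Step 1: the layers.} We build a filtration of Harder--Narasimhan type~\cite{hn}. Let $S_0=\{0\}$. As long as $S_{t-1}\neq\R^s$, choose $S_t\supsetneq S_{t-1}$ to maximize the slope
\[
\mu_t=\frac{a(S_t)-a(S_{t-1})}{\dim S_t-\dim S_{t-1}} .
\]
The maximum exists because the slope takes finitely many values. The process ends with $S_T=\R^s$. We have $\mu_t\geq\mu_{t+1}$, since otherwise $S_{t+1}$ would have been a better choice than $S_t$.

Let $D_t=S_t\cap S_{t-1}^\perp$, let $k_t=\dim D_t$, and let $\Pi_t$ be the orthogonal projector onto $D_t$. Define the subspaces
\[
\cU_i^t=\Pi_t(\cU_i\cap S_t),\qquad \cV_j^t=\Pi_t(\cV_j\cap S_{t-1}^\perp).
\]
The kernels of these two restrictions of $\Pi_t$ are $\cU_i\cap S_{t-1}$ and $\cV_j\cap S_t^\perp$. The average dimensions of $\cU_i^t$ and $\cV_j^t$ are therefore
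\[
a_t=a(S_t)-a(S_{t-1})=\mu_tk_t\qquad\text{and}\qquad b_t=b(S_t)-b(S_{t-1}).
\]
For a subspace $D\subseteq D_t$, we have $\cU_i^t\cap D=\Pi_t(\cU_i\cap(S_{t-1}+D))$. By the choice of $S_t$,
\begin{equation}\label{eq:balanced}
\frac1m\sum_i\dim(\cU_i^t\cap D)=a(S_{t-1}+D)-a(S_{t-1})\leq\mu_t\dim D,
\end{equation}
with equality for $D=D_t$.

\medskip\noindent\textbf{Step 2: the layers share the rank of each edge.} For $(i,j)\in E$, let $r_{ij}^t$ be the rank of the inner product on $\cU_i^t\times\cV_j^t$. For each $t$, choose $r_{ij}^t$ vectors in $\cU_i\cap S_t$ and as many in $\cV_j\cap S_{t-1}^\perp$, such that the matrix of inner products between their projections onto $D_t$ is nonsingular. If $u$ and $v$ are chosen in the same layer $t$, then $u^\top v=(\Pi_tu)^\top(\Pi_tv)$. If $u$ is chosen in layer $t$ and $v$ in a later layer, then $v\in S_t^\perp$ and $u^\top v=0$. The matrix of all the products $u^\top v$ is thus block triangular and nonsingular. Its rank is at most $r$ by~\eqref{eq:pairing}, so $\sum_tr_{ij}^t\leq r$. Writing $r_t$ for the average of $r_{ij}^t$ over $E$, we get
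\begin{equation}\label{eq:ranks}
\sum_tr_t\leq r .
\end{equation}

\medskip\noindent\textbf{Step 3: mixing within one layer.} Set $\lambda=\sigma/\sqrt{\Delta_1\Delta_2}=\sigma\sqrt{mn}/|E|$. Let $y_1,\dots,y_m$ and $z_1,\dots,z_n$ be vectors of a Euclidean space, with averages $\bar y$ and $\bar z$. The definition of $\sigma$, applied to each coordinate, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mixing}
\frac1{|E|}\sum_{(i,j)\in E}\langle y_i,z_j\rangle\geq\langle\bar y,\bar z\rangle-\lambda\Bigl(\frac1m\sum_i\|y_i\|^2\Bigr)^{1/2}\Bigl(\frac1n\sum_j\|z_j\|^2\Bigr)^{1/2}.
\end{equation}
Fix $t$, and write $k=k_t$, $\mu=\mu_t$ and $\nu=b_t/k$, so that $\mu,\nu\in[0,1]$. Identify $D_t$ isometrically with $\R^k$. By~\eqref{eq:balanced}, Lemma~\ref{lem:scale} applies to the subspaces $\cU_i^t$. For $\varepsilon>0$, let $M$ be the matrix that it provides. Let $P_i$ and $Q_j$ be the orthogonal projectors onto $M\cU_i^t$ and $M^{-\top}\cV_j^t$. This change of basis preserves the inner products between the two families. Hence $P_iQ_j$ has rank $r_{ij}^t$ for $(i,j)\in E$. Its singular values are at most $1$, so
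\[
\tr(P_iQ_j)=\|P_iQ_j\|_F^2\leq r_{ij}^t .
\]
We apply~\eqref{eq:mixing} to $y_i=P_i-\mu I$ and $z_j=Q_j-\nu I$, with the Frobenius inner product. By biregularity, the left-hand side is the average of $\tr(P_iQ_j)$ over $E$ minus $k\mu\nu$. The averages of $\|y_i\|^2$ and $\|z_j\|^2$ are $k\mu(1-\mu)$ and $k\nu(1-\nu)$, and $|\langle\bar y,\bar z\rangle|\leq\varepsilon\sqrt k$. Letting $\varepsilon\to0$ yields
\[
r_t\geq k\mu\nu-\lambda k\sqrt{\mu(1-\mu)\nu(1-\nu)} .
\]
Put $\theta=\sqrt{\Delta_2/\Delta_1}$. The square root is at most $\frac12\bigl(\theta\mu(1-\nu)+\theta^{-1}\nu(1-\mu)\bigr)$. Since $k\mu=a_t$ and $k\nu=b_t$, we obtain
\begin{equation}\label{eq:layer}
r_t+\frac\lambda2\bigl(\theta a_t+\theta^{-1}b_t\bigr)\geq\Bigl(1+\frac\lambda2\bigl(\theta+\theta^{-1}\bigr)\Bigr)\mu_tb_t .
\end{equation}

\medskip\noindent\textbf{Step 4: summing over the layers.} Set $\mu_{T+1}=0$. The slopes are nonnegative and nonincreasing. Summation by parts and~\eqref{eq:major} therefore give
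\[
\sum_t\mu_tb_t=\sum_t(\mu_t-\mu_{t+1})\,b(S_t)\geq\frac{\Delta_2}{\Delta_1}\sum_t(\mu_t-\mu_{t+1})\,a(S_t)=\frac{\Delta_2}{\Delta_1}\sum_t\frac{a_t^2}{k_t}\geq\frac{r^2\Delta_1\Delta_2}{s}.
\]
The last step is the Cauchy--Schwarz inequality, with $\sum_ta_t=r\Delta_1$ and $\sum_tk_t=s$. We now sum~\eqref{eq:layer} over $t$, using~\eqref{eq:ranks} and $\sum_tb_t=r\Delta_2$:
\[
r(1+\sigma)\geq\Bigl(1+\frac{\sigma(\Delta_1+\Delta_2)}{2\Delta_1\Delta_2}\Bigr)\frac{r^2\Delta_1\Delta_2}{s}.
\]
Solving for $s$ and applying Theorem~\ref{th:char} completes the proof.
\end{proof}

\subsection{Exact values}

For the all-ones $m$-by-$n$ pattern, $\sigma=0$, and Theorem~\ref{th:spectral} gives $s_r(G)=rmn$. The bound $r\Delta_1\Delta_2$ of Proposition~\ref{prop:basic} is thus optimal. For $G=\one\one^\top-I_n$ with $n\geq2$, we have $\sigma=1$ and $s_r(G)=r\binom n2$. The matching upper bound comes from the induced matchings $\{(i,j),(j,i)\}$. Projective planes give sparse examples of equality.

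\begin{corollary}[Projective planes]\label{cor:plane}
Let $G$ be the point--line incidence matrix of a projective plane of order $q$, and let
\[
\beta_q=\frac{(q+1)(q+\sqrt q+1)}{\sqrt q+1}.
\]
Then $\rho(G,r)\geq r\beta_q$ for all $r\geq1$. If the plane is $\mathrm{PG}(2,q)$ and $q$ is a square, then $\beta(G)=\beta_q$, and $\rho(G,r)=O(rq^{3/2}\log q)$ for all $r\geq1$.
\end{corollary}

\begin{proof}
Every row and column has $q+1$ ones, and $GG^\top=qI+\one\one^\top$. Hence $\sigma=\sqrt q$, and Theorem~\ref{th:spectral} gives the lower bound.

Let $q=p^2$. The Hermitian curve $x^{p+1}+y^{p+1}+z^{p+1}=0$ of $\mathrm{PG}(2,q)$ has $p^3+1$ points, and each lies on a tangent line that contains no other point of the curve~\cite{hirschfeld}. These points and their tangents form an induced matching. The collineation group acts transitively on $E$. If its order is $g$, the $g$ images of this matching therefore cover every edge exactly $r_0=g(p^3+1)/|E|$ times. By Proposition~\ref{prop:basic},
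\[
\beta(G)\leq\frac{g}{r_0}=\frac{(q+1)(q^2+q+1)}{p^3+1}=\beta_q ,
\]
where we used $q^2+q+1=(q+p+1)(q-p+1)$ and $p^3+1=(p+1)(q-p+1)$.

A uniformly random image of the matching contains a given edge with probability $1/\beta_q$. By the union bound, $\lfloor\beta_q\ln|E|\rfloor+1$ independent images cover $E$ with positive probability. Subsets of induced matchings are induced matchings, so $\chi(G)=O(q^{3/2}\log q)$. The last claim follows from Theorem~\ref{th:char} and Proposition~\ref{prop:basic}.
\end{proof}

For example, the $21$-by-$21$ pattern of $\mathrm{PG}(2,4)$ has $\beta(G)=35/3$, so the optimal coefficient need not be an integer. Ill\'es, Sz\H onyi and Wettl~\cite{isw} proved that an induced matching in a plane of order $q$ has at most $q^{3/2}+1$ edges. This bounds the cost of decompositions built from induced matchings. Corollary~\ref{cor:plane} extends the bound to all exact RMDs of the matrix~\eqref{eq:universal}. By Theorem~\ref{th:gap}, no such extension holds for general patterns.

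The two earlier lower bounds are much weaker on this matrix. Since $G$ has no $2$-by-$2$ submatrix of ones, a positive submatrix of~\eqref{eq:universal} lies in one block row or one block column, and has rank at most $r(q+1)$. The matrix $\frac12\one\one^\top-\Phi$, with $\Phi$ as in the proof of Theorem~\ref{th:char}, shows that the sign-rank is at most $2q+4$. Both bounds are thus $O(rq)$, while the ReLU-rank is at least $r\beta_q\geq rq^{3/2}$.

\section{Conclusion}

We determined the worst-case ReLU-rank of a block pattern, within a factor $1+3/r$, in terms of the biorthogonality relations~\eqref{eq:real}. Partitions into induced matchings are special solutions of these relations, and they can be larger than the optimum by a factor $n^{1-o(1)}$. For biregular patterns, we proved a spectral lower bound that gives the exact coefficient $\beta(G)$ for the projective planes over fields of square order.

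Our results leave open the value for typical patterns. For an $n$-by-$n$ regular pattern with $\Delta=\Theta(n)$ and $\sigma=O(\sqrt n)$, Theorem~\ref{th:spectral} gives $\beta(G)=\Omega(n^{3/2})$. We do not know whether $\beta(G)=n^{2-o(1)}$ for a random regular pattern of density $1/2$.

\end{document}
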